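# PRIVATE FEDERATION WITHOUT A TRUSTED SERVER CANNOT BEAT THE RECOVERY THRESHOLD OF ITS BEST PAIR OF CLIENTS IN THE SPARSE TWO-CLASS BLOCK MODEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Federated graph neural networks aim to find patterns that no client can see alone, while keeping every client's edges differentially private. We prove that these aims conflict in the two-class stochastic block model with constant average degree. The $n$ nodes are split among a fixed number of clients, a cross-client edge is visible to both sides, and a fraction $\alpha$ of the labels is known. Clients exchange up to $e^{\sqrt n}$ arbitrary messages through an untrusted server, each under $(\epsilon,o(1))$ edge differential privacy. Suppose that every *pair* of clients, pooling raw data, is below its Kesten–Stigum threshold. Then the squared correlation $\Gamma$ of any client's prediction with the labels satisfies $\limsup_n\mathbb E\log^+(\Gamma/\alpha)\le Ce^{2\epsilon}$. Thus no fixed budget permits recovery as $\alpha\to0$. With two clients, or with one holder per edge, the threshold for such recovery is exactly that of the best client working alone. With $N$ equal clients and shared edges, it is asymptotically between $\sqrt{N/2}$ and $\sqrt N$ times the threshold of a trusted curator.

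## 1 INTRODUCTION

Graph neural networks (GNNs) can turn a few labels into predictions for a whole graph by passing messages along edges. In many applications the graph is divided among institutions. A bank sees the transactions of its own accounts, including those with other banks, and nothing else. Its fragment may contain no usable signal even when the full graph does.

Federated GNNs are designed for this situation. CE-FedGNN (Anonymous; later version by Guo et al., 2026) exchanges aggregated node embeddings across clients and adds Gaussian noise for differential privacy (DP). Its motivation is that laundering patterns emerge only in the global graph. Its analysis bounds the gradient norm of a training objective, with an additive term for the noise. That leaves the motivating question open: *can a private federation recover a pattern that its members cannot recover alone?*

The sparse stochastic block model makes this question precise. With average degree $d$ and edge bias $\lambda$, recovery from the full graph is possible exactly when $\lambda^2d>1$. Splitting the graph costs nothing if clients may pool their data. Privacy does not move the threshold either if there is a trusted curator, whatever the fixed $\epsilon>0$ (arXiv:2612.34609, Theorem 1.1).

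We show that the two constraints together do move it. The proof has to deal with three features of the cross-silo setting. Each client holds a constant fraction of the graph and may compute anything from it. The number of rounds is essentially unlimited. Finally, clients share edges, so their inputs are dependent even given the labels. Our contributions, all for two classes, constant degree and a fixed number of clients, are as follows.

- **An impossibility theorem for interactive protocols.** Suppose that the clients who see any given edge are jointly below their Kesten–Stigum threshold. Then, without a trusted server, a bounded privacy budget amplifies the known labels by a factor that is bounded in probability (Theorem 3.3). This covers $(\epsilon,o(1))$-DP and zero-concentrated DP, with arbitrary models, noise and client state.
- **Recovery thresholds.** As the label rate vanishes, two private clients have exactly the threshold of the larger one alone. The single-client threshold is also exact for any number of clients when each edge has one holder. With shared edges and three or more clients, we determine the threshold within a factor of two (Theorem 3.5). We do not close this last gap.
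- **A linear response inequality.** Below the Kesten–Stigum threshold, side information helps only in proportion to its sensitivity to a single label, even if it depends arbitrarily on the graph (Lemma 3.1).

## 2 RELATED WORK

**Learning on Sparse Graphs.** The threshold $\lambda^2d=1$ comes from broadcasting on trees (Kesten & Stigum, 1966; Evans et al., 2000). For the block model it was established by Massoulié (2014) and Mossel et al. (2015; 2018). Kanade et al. (2016) and Abbe et al. (2021) study revealed or noisy labels that are independent of the graph given the truth. A transcript is computed from the graph, so it is not side information of that kind.

**Federated Graph Learning.** FedGCN (Yao et al., 2023) shares neighbor aggregates once, while CE-FedGNN refreshes them periodically. We take from the latter the assumption that both endpoint owners see a cross-client edge. With three clients, each then sees two of the three cross-client blocks. This is the number-on-the-forehead arrangement (Chandra et al., 1983), in which arguments based on independent inputs do not apply.

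**Privacy in Federated Learning.** Seif et al. (2022), Chen et al. (2023) and arXiv:2612.34609 recover communities with a trusted curator. Hehir et al. (2022) analyze randomized response on edges. Eden et al. (2023) and Chen & Peng (2026) study subgraph counting when each party holds one adjacency list. McGregor et al. (2010) separate two-party from central DP for inner products. Our privacy requirement is the inter-silo one of Lowy & Razaviyayn (2023), with edges as records. We know of no published recovery threshold under this requirement.

**Proof Techniques.** We use random pinning of labels (Montanari, 2008), influence matrices (Anari et al., 2020) and localization (Chen & Eldan, 2022). Bounding Fisher information by privacy follows Barnes et al. (2020). Our stopping rule combines Lipschitz extensions (Kasiviswanathan et al., 2013) with a noisy threshold test. Simchowitz et al. (2018) bound the geometric growth of overlap for matrix–vector queries, and our theorem bounds a similar growth for arbitrary private messages.

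## 3 METHOD

We first define the model. We then bound what a subcritical view can learn from side information, and apply this bound to a stopped transcript.

### 3.1 PROBLEM STATEMENT

**Graph.** Fix $d>0$, $\lambda\in(0,1)$ and $N$. Client $a$ owns a set $V_a$ of the $n$ nodes, with $|V_a|/n\to p_a>0$. The labels $s\in\{\pm1\}^n$ are uniform. Given $s$, the numbers of edges between distinct nodes $u,v$ are independent and Poisson with mean
$$\frac dn(1+\lambda s_us_v).$$
Each node belongs to a set $S$ independently with probability $\alpha$, and $(S,s_S)$ is public.

**Views.** An edge between $V_a$ and $V_b$ independently receives an *observer set* $O$ of one or two clients, with probability $q_{ab}(O)$. With any remaining probability it is *public*: everyone sees it and it need not be protected. The two main cases are:

- *shared edges*, where $O=\{a,b\}$, as in CE-FedGNN;
- *single-holder edges*, where $O$ is always a singleton.

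Let $\mathcal O$ consist of all singletons and all observer sets that occur with positive probability. The *view* $H_O$ consists of the public edges and the edges seen by some member of $O$, together with their observer sets. Client $i$ has input $H_{\{i\}}$. Let $\bar q^O_{ab}$ be the probability that an edge between $V_a$ and $V_b$ lies in $H_O$. With $\operatorname{sr}$ denoting spectral radius, put
$$M^O_{ab}=d\,p_b\,\bar q^O_{ab},\qquad \Lambda_O=\lambda^2\operatorname{sr}(M^O).\tag{1}$$
The view is *subcritical* if $\Lambda_O<1$.

**Protocols.** The clients and a server exchange $T\le e^{\sqrt n}$ messages from arbitrary finite alphabets. The transcript $\pi_t$ contains $(S,s_S)$ and the first $t$ messages, and determines the next speaker. Everyone sees the transcript. Parties may use private randomness, memory and unlimited computation.

At the end, client $i$ computes a prediction $\hat s^i\in\mathbb R^n\setminus\{0\}$ from its input and the transcript. It keeps this prediction, which need not be private. Performance is measured by
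$$\Gamma=\max_i\frac{\langle\hat s^i,s\rangle^2}{n\|\hat s^i\|^2}\in[0,1].\tag{2}$$
Reporting only the known labels gives $\Gamma\approx\alpha$. A client that classifies its own nodes with a constant advantage over guessing gives $\Gamma=\Omega(1)$.

**Privacy.** A protocol is $(\epsilon,\delta)$-private if, for each client and every behavior of the other parties, adding one non-public edge to that client's input leaves the transcript $(\epsilon,\delta)$-indistinguishable. It is $\rho$-zCDP if instead the Rényi divergence of each order $k>1$ is at most $k\rho$, in both directions (Bun & Steinke, 2016). Embedding and model exchanges are covered when each client adds its own calibrated noise. A trusted server, secure aggregation and computational privacy are outside the model.

### 3.2 A LINEAR RESPONSE INEQUALITY

For a finite-valued random variable $Z$ and a view $H$, define
$$\Delta_Z(h,\sigma,\sigma')=\sum_z\Big(\sqrt{\Pr(z\mid H=h,s=\sigma)}-\sqrt{\Pr(z\mid H=h,s=\sigma')}\Big)^2 .$$
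This is a squared Hellinger distance. Call $(h,\sigma,\sigma')$ a *flip* if $\sigma$ and $\sigma'$ differ in exactly one label.

**Lemma 3.1.** *Let $H$ be a subcritical view. There are measures $\mathfrak m_n$ on flips, with total mass bounded in $n$, that have the following property. For every finite-valued $Z$ and every $\xi$ taking at most $\exp(n^{0.9})$ values, jointly distributed with $(s,H)$,*
$$\frac1n\,\mathbb E\big\|\mathbb E[s\mid H,Z,\xi]\big\|^2\le\int\Delta_Z\,d\mathfrak m_n+o(1).\tag{3}$$
*Neither $\mathfrak m_n$ nor the $o(1)$ term depends on $(Z,\xi)$.*

**Remark.** The first power of $\Delta_Z$ is essential. It leads to the divergent integral $\int_0d\gamma/\gamma$ in Theorem 3.3, whereas any smaller power would not. The variable $\xi$ shows that $n^{0.9}$ bits of arbitrary advice do not affect the bound.

### 3.3 DIFFERENTIAL PRIVACY AND RECOVERY THRESHOLDS

Consider a sequence of protocols that are either $(\epsilon,\delta_n)$-private, with $\epsilon$ fixed and $\delta_n\to0$, or $\rho$-zCDP with $\rho$ fixed. Put $B=e^{2\epsilon}$ in the first case and $B=e^{12\rho}$ in the second.

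For each level $\gamma$, the analysis stops the protocol roughly when some view first uses a direction whose squared correlation with $s$ is $\gamma$. The next lemma describes the stopped transcripts.

**Lemma 3.2.** *Fix $\alpha\in(0,1)$, and fix any coins used only for the final predictions. There are finite-valued variables $Z_\gamma$, $\gamma\in[\alpha,1]$, with the following properties.*

*(i) For some variables $\xi_{O,\gamma}$, each taking at most $\exp(n^{0.9})$ values,*
$$\sum_{O\in\mathcal O}\frac1n\,\mathbb E\big\|\mathbb E[s\mid H_O,Z_\gamma,\xi_{O,\gamma}]\big\|^2\ge\gamma\Pr(\Gamma\ge\gamma)-o(1).$$

*(ii) For every view $H_O$ and every flip,*
$$\int_\alpha^1\Delta_{Z_\gamma}\,\frac{d\gamma}{\gamma^2}\le2+2|\mathcal O|^2(\lambda d)^2B+o(1).$$

*The $o(1)$ terms are uniform in $\gamma$, the flip and the coins.*

**Remark.** Part (ii) says that a message reveals a label only in proportion to what the observers of its edges already know. All levels $\gamma$ draw on one privacy budget. Together, the two lemmas charge a constant share of that budget for each doubling of the correlation.

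**Theorem 3.3.** *Suppose that $\Lambda_O<1$ for every $O\in\mathcal O$. There is a constant $C$, depending only on $d,\lambda,(p_a)$ and $(q_{ab})$, such that for every fixed $\alpha\in(0,1)$ and every sequence of protocols as above,*
$$\limsup_{n\to\infty}\ \mathbb E\log^+\frac\Gamma\alpha\ \le\ CB.\tag{4}$$
*In particular, $\limsup_n\mathbb E\,\Gamma\le\sqrt\alpha+2CB/\log(1/\alpha)$. If the label rate tends to zero, or there are no labels, then $\Gamma\to0$ in probability.*

**Remark.** To keep a constant correlation as labels become scarce, $\epsilon$ must be at least $\frac12\log\log(1/\alpha)-O(1)$. Infrequent communication, moving averages and correlated noise cannot avoid this. With shared edges, the last assertion of the theorem also holds in the usual Bernoulli block model. Clients can merge parallel edges locally, and the result is within $o(1)$ of that model in total variation.

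The converse is the classical second-moment argument of Kesten and Stigum.

**Proposition 3.4.** *If $\Lambda_{\{i\}}>1$ for some client $i$, there is $c>0$ such that, for every fixed $\alpha>0$, this client attains $\Gamma\ge c$ with probability $1-o(1)$ without sending any message.*

Say that *recovery with a bounded budget* is possible if there are $\epsilon<\infty$ and $c>0$ such that, for every fixed $\alpha>0$, some $(\epsilon,o(1))$-private protocols attain $\liminf_n\mathbb E\,\Gamma\ge c$. Order the clients so that $p_1\ge p_2\ge\cdots$, and let
$$g(p)=\tfrac12\Big(p+\sqrt{4p-3p^2}\Big).$$

**Theorem 3.5.** *Recovery with a bounded budget has the following thresholds.*

*(a) For two clients with shared edges, it is impossible if $\lambda^2d<1/g(p_1)$ and possible if $\lambda^2d>1/g(p_1)$.*

*(b) For any number of clients with single-holder edges, it is impossible if $\max_i\Lambda_{\{i\}}<1$ and possible if $\max_i\Lambda_{\{i\}}>1$.*

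*(c) For $N\ge3$ clients with shared edges, it is impossible if $\lambda^2d<1/g(p_1+p_2)$ and possible if $\lambda^2d>1/g(p_1)$. Both values exceed $1$, and their ratio is at most $2$.*

**Remark.** In (a) and (b), communicating nothing attains the optimal threshold. Federation may still improve accuracy above the threshold, or at a fixed label rate.

## 4 THRESHOLDS FOR EQUAL CLIENTS

Table 1 evaluates Theorem 3.5 for up to 32 equal clients, the largest number in the CE-FedGNN experiments. For two clients the exact threshold is $\sqrt5-1$. As $N$ grows, the two bounds are asymptotic to $\sqrt{N/2}$ and $\sqrt N$. If instead each edge goes to one uniformly random client, the exact threshold is $N$.

Table 1: Bounds on the critical value of $\lambda^2d$ with shared edges, rounded. A trusted curator has threshold $1$.

| Clients $N$ | 2 | 3 | 4 | 6 | 16 | 32 |
|---|---|---|---|---|---|---|
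| Impossible below | 1.236 | 1.098 | 1.236 | 1.500 | 2.506 | 3.632 |
| Possible above | 1.236 | 1.500 | 1.737 | 2.150 | 3.632 | 5.254 |

## 5 ETHICS STATEMENT

This work is theoretical and uses no data. It concerns a stylized model with scarce labels and no informative node features, and it should not be read as a reason to weaken privacy in deployed systems. It identifies a regime in which noise added by each client is insufficient, so that additional trust or cryptography is needed.

## A THE BLOCK MODEL

Fix a view $H$ with mean matrix $M$. Write $\operatorname{dist}$ for distance in $H$ and $\mathsf B_r(u)$ for the ball of radius $r$. Call $s$ *balanced* if $|\sum_{u\in V_a}s_u|\le n^{2/3}$ for every $a$. This fails with probability $e^{-\Omega(n^{1/3})}$.

In the *broadcast tree*, a node of type $a$ has $\mathrm{Poisson}(M_{ab})$ children of type $b$. Each child has its parent's label with probability $(1+\lambda)/2$. We use three standard facts.

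**(F1) Local structure.** Given a balanced $s$, breadth-first search is dominated by the Poisson branching process with mean matrix $(1+o(1))M$. Given any $s$, it is dominated by the one with offspring $\mathrm{Poisson}(2d)$. Hence sizes of balls of fixed radius have bounded moments. A labeled ball of fixed radius converges in total variation to the broadcast tree, and balls around two given nodes are asymptotically independent. This is the usual exploration coupling, as in Mossel et al. (2015).

**(F2) Local Markov property.** By Bayes' rule,
$$\Pr(s\mid H)\propto\prod_{uv\in H}(1+\lambda s_us_v)\cdot\exp\Big(-\frac{\lambda d}n\sum_{u<v}\bar q_{uv}s_us_v\Big),$$
where $\bar q_{uv}$ depends only on the owners of $u$ and $v$. At a balanced $s$, changing boundedly many labels changes the exponential by a factor $1+o(1)$. So, given $H$ and the labels outside a set of bounded size, the labels inside it follow the law defined by the product alone. This holds up to $o(1)$ in total variation, with probability $1-o(1)$.

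**(F3) Influence on a tree.** Take the law proportional to $\prod_{uv}(1+\lambda s_us_v)$ on a finite tree, conditioned on any labels. Along a path, the labels form a Markov chain. Each step has conditional means $\tanh(h\pm\operatorname{artanh}\lambda)$ for some $h\in[-\infty,\infty]$, so it contracts total variation by a factor of at most $\lambda$. Switching the value on which one further label is conditioned therefore changes the law on a connected set at distance $r$ by at most $\lambda^r$.

## B ANALYSIS

### B.1 PROOF OF LEMMA 3.1

We reveal labels at random until the rest of the graph falls into small components. A weighted measure of the value of $(Z,\xi)$ cannot decrease by more than $o(n)$ during this process, and it is easy to bound at the end.

**Step 1: Pinning.** Reveal, or *pin*, each label at an independent exponential time of rate one. Run until $t_*=\log(4d+2)$. Let $\mathcal F_t$ be generated by $H$ and the pins up to time $t$, and write $Y=(Z,\xi)$. Suppressing $t$, define
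$$c=\mathbb E[s\mid\mathcal F_t,Y]-\mathbb E[s\mid\mathcal F_t],\qquad D=\mathbb E[cc^\top\mid\mathcal F_t],\qquad\Sigma=\operatorname{Cov}(s\mid\mathcal F_t).$$
The influence of $v$ on $u$ is $\Psi_{uv}=\Sigma_{uv}/\Sigma_{vv}\in[-1,1]$. Ratios with zero denominator are taken to be zero. By sign symmetry $\mathbb E[s\mid H]=0$, so the left side of (3) is $n^{-1}\mathbb E\operatorname{tr}D$ at time $0$.

Pinning $v$ changes $\mathbb E[s_u\mid\mathcal F_t]$ by $\Psi_{uv}(s_v-\mathbb E[s_v\mid\mathcal F_t])$. Therefore
$$\int_0^{t_*}\mathbb E\Big[\sum_v\Psi_{uv}^2\Sigma_{vv}\,\Big|\,H\Big]dt=\mathbb E\big[\mathbb E[s_u\mid\mathcal F_{t_*}]^2\,\big|\,H\big]\le1.\tag{5}$$
The same upper bound holds with $\Sigma^Y=\operatorname{Cov}(s\mid\mathcal F_t,Y)$ in place of $\Sigma$. We have $D=\Sigma-\mathbb E[\Sigma^Y\mid\mathcal F_t]$, and Cauchy–Schwarz gives
$$\mathbb E[\Sigma^Y_{uv}\mid\mathcal F_t]^2\le\Sigma_{vv}\,\mathbb E\big[(\Sigma^Y_{uv})^2/\Sigma^Y_{vv}\mid\mathcal F_t\big].$$
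Hence, for every $u$,
$$\int_0^{t_*}\mathbb E\Big[\sum_vD_{uv}^2/\Sigma_{vv}\,\Big|\,H\Big]dt\le4.\tag{6}$$

Let $c^+$ be the vector $c$ after additionally pinning $v$. Then $\mathbb E[c_u^+c_u\mid\mathcal F_t]=D_{uu}-\Psi_{uv}D_{vu}$. Since $(c_u^+)^2\ge2c_u^+c_u-c_u^2$, this pin lowers the mean of $D_{uu}$ by at most $2\Psi_{uv}D_{vu}$. Summing over $v$ gives
$$\frac d{dt}\mathbb E[D_{uu}\mid H]\ge-2\,\mathbb E[(\Psi D)_{uu}\mid H].\tag{7}$$

**Step 2: Influences are essentially local.** Fix $R$. If $\operatorname{dist}(u,v)\le R$, let $\Psi^R_{uv}$ be $\Psi_{uv}$ clipped to absolute value $\lambda^{\operatorname{dist}(u,v)}$. Otherwise let $\Psi^R_{uv}=0$. We claim that
$$\limsup_n\ \max_u\int_0^{t_*}\mathbb E\sum_v(\Psi-\Psi^R)_{uv}^2\,\Sigma_{vv}\,dt\le e_R,\qquad e_R\to0\text{ as }R\to\infty.\tag{8}$$

Let $n_r$ be the number of nodes at depth $r$ of the broadcast tree. By subcriticality, $\lambda^{2r}\mathbb En_r$ decays geometrically. Take $R'>R$. When $\mathsf B_{R'}(u)$ is a tree, let $\bar\mu_t$ be the broadcast law on it, conditioned on its pins at time $t$.

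On the broadcast tree, reveal the labels at depth $R'$ one at a time. By (F3), each changes the conditional probability of any event about the labels on $\mathsf B_R(u)$ by at most $\lambda^{R'-R}$. These martingale increments are orthogonal. Their sum thus has mean square at most $\lambda^{2(R'-R)}\mathbb En_{R'}$, which tends to zero.

By (F1) and (F2), the law of the labels on $\mathsf B_R(u)$, given $\mathcal F_t$ and all labels at distance at least $R'$, is therefore close to their law under $\bar\mu_t$. Since $\bar\mu_t$ is $\mathcal F_t$-measurable, convexity gives the same conclusion given $\mathcal F_t$ alone. Here "close" means that the expected total variation distance tends to zero as $n\to\infty$ and then $R'\to\infty$.

For $v\in\mathsf B_R(u)$, both $\Psi_{uv}^2\Sigma_{vv}$ and $(\Psi-\Psi^R)_{uv}^2\Sigma_{vv}$ are bounded continuous functions of the conditional law of $(s_u,s_v)$. The second vanishes under $\bar\mu_t$ by (F3). Ball sizes are uniformly integrable, so these $v$ contribute $o(1)$ to (8).

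By (5), the remaining $v$ contribute exactly
$$\mathbb E\big[\mathbb E[s_u\mid\mathcal F_{t_*}]^2\big]-\int_0^{t_*}\mathbb E\sum_{v\in\mathsf B_R(u)}\Psi_{uv}^2\Sigma_{vv}\,dt.$$
In the same double limit, both terms may be computed under $\bar\mu_t$. Identity (5) on the tree turns their difference into the contribution of depths $R+1,\dots,R'$. By (F3), this is at most $t_*\sum_{r>R}\lambda^{2r}\mathbb En_r$. Maximizing over the root type proves (8).

**Step 3: Weights.** A sparse graph has rare dense regions in which influences add up to a large total. We give these regions large weights. Choose $\lambda_1$ and $\kappa$ with
$$\lambda^2<\lambda_1^2<\kappa<1,\qquad\kappa\operatorname{sr}(M)<1.$$
Put $C_0=\sum_{r\ge0}(1+r)(\lambda_1^2/\kappa)^r$, and choose $\beta\in(0,1]$ with $e^{2C_0t_*\beta}\le\lambda_1/\lambda$. Define
$$b_x=\sum_y\kappa^{\operatorname{dist}(x,y)},\qquad\omega_u=\max_x\{b_x-\beta\operatorname{dist}(u,x)\}\ge1.$$
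The function $\omega$ is $\beta$-Lipschitz. Let $\mathcal G$ be the event $\max_xb_x\le\log n$. We claim that
$$\Pr(\mathcal G)\to1,\qquad\mathbb E\Big[1_{\mathcal G}\sum_ue^{z\omega_u}\Big]=O(n)\quad\text{for every fixed }z>0.\tag{9}$$

Choose $\eta>0$ with $(1+\eta)^2\kappa\operatorname{sr}(M)<1$, and put $M'=(1+\eta)M$. On the branching process with mean matrix $M'$, the log moment generating functions of $b_{\rm root}$ satisfy
$$\psi_a(z)=z+\sum_{a'}M'_{aa'}\big(e^{\psi_{a'}(\kappa z)}-1\big).$$
Let $y=(I-(1+\eta)\kappa M')^{-1}\mathbf 1$. Induction on the truncation depth gives $\psi_a(z)\le zy_a$ for all sufficiently small $z\ge0$. Since $\kappa<1$, the recursion then makes $\psi_a(z)$ finite for every $z$.

By (F1), $\mathbb E[e^{zb_x};s\text{ balanced}]=O(1)$. A union bound gives $\Pr(\mathcal G)\to1$. Unbalanced labels contribute at most $n^ze^{-\Omega(n^{1/3})}$ to $\mathbb E[1_{\mathcal G}e^{zb_x}]$, so this expectation is also $O(1)$. Finally, if $z$ is so large that $e^{-z\beta}\le\kappa$, then
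$$\sum_ue^{z\omega_u}\le\sum_{u,x}e^{zb_x}\kappa^{\operatorname{dist}(u,x)}=\sum_xb_xe^{zb_x}.$$
This proves (9).

Next, on any subtree of $H$ with its own distance $\ell$, the matrix with entries $\lambda_1^{\ell(x,y)}/\sqrt{\omega_x\omega_y}$ has norm at most $C_0$. To see this, root the tree and write $x\succeq o$ when $o$ is $x$ or an ancestor of $x$. For $f\ge0$, grouping pairs by their last common ancestor and applying Cauchy–Schwarz gives
$$\begin{aligned}\sum_{x,y}\lambda_1^{\ell(x,y)}f_xf_y&\le\sum_o\Big(\sum_{x\succeq o}\lambda_1^{\ell(x,o)}f_x\Big)^2\\&\le\sum_ob_o\sum_{x\succeq o}(\lambda_1^2/\kappa)^{\ell(x,o)}f_x^2\le C_0\sum_x\omega_xf_x^2.\end{aligned}\tag{10}$$
The last step uses $b_o\le\omega_x+\ell(x,o)\le\omega_x(1+\ell(x,o))$.

**Step 4: Approximate monotonicity.** Define diagonal matrices $W$ and $A$ by
$$W_u=1_{\mathcal G}\,e^{4C_0t\omega_u},\qquad A_u=\sqrt{\omega_uW_u}.$$
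They depend only on $H$ and $t$. By (7),
$$\frac d{dt}\mathbb E\operatorname{tr}(WD)\ge4C_0\,\mathbb E\operatorname{tr}(ADA)-2\,\mathbb E\operatorname{tr}(W\Psi^RD)-2\,\mathbb E\operatorname{tr}\big(W(\Psi-\Psi^R)D\big).\tag{11}$$
By Cauchy–Schwarz with (6), (8) and (9), the time integral of the last term is $O(n\sqrt{e_R})+o(n)$. The implied constant does not depend on $R$.

Let $K$ be the symmetric part of the matrix with entries $e^{2C_0t(\omega_u-\omega_v)}\Psi^R_{uv}/\sqrt{\omega_u\omega_v}$. Since $ADA$ is positive semidefinite,
$$\operatorname{tr}(W\Psi^RD)=\operatorname{tr}(KADA)\le2C_0\operatorname{tr}(ADA)+\|(K-2C_0I)_+\|_F\,\|ADA\|_F.\tag{12}$$
By the choice of $\beta$, we have $|K_{uv}|\le\lambda_1^{\operatorname{dist}(u,v)}/\sqrt{\omega_u\omega_v}$. Also $K_{uv}=0$ beyond distance $R$.

Fix an integer $k\ge1$. If $\mathsf B_{2kR}(u)$ is a tree, then (10) gives $(K^{2k})_{uu}\le C_0^{2k}$. Otherwise $(K^{2k})_{uu}\le|\mathsf B_{kR}(u)|^{2k}$, and by (F1) this case contributes $o(1)$ in expectation. Hence, uniformly in $t$,
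$$\mathbb E\|(K-2C_0I)_+\|_F^2\le(2C_0)^{2-2k}\,\mathbb E\operatorname{tr}K^{2k}\le\big(4^{1-k}C_0^2+o(1)\big)n.$$
As $k$ is arbitrary, the left side is $o(n)$. Moreover $\|ADA\|_F^2\le\sum_uA_u^4\sum_vD_{uv}^2$, whose expected time integral is $O(n)$ by (6) and (9). So the last term of (12) has expected time integral $o(n)$.

Insert (12) into (11), integrate, and let $n\to\infty$ and then $R\to\infty$. We obtain
$$\mathbb E\operatorname{tr}D\big|_{t=0}\le\mathbb E\operatorname{tr}(WD)\big|_{t=t_*}+o(n).\tag{13}$$
None of the error bounds depends on $Y$.

**Step 5: The final time.** Consider the components of $H$ induced on the nodes that are unpinned at $t_*$. Since $2de^{-t_*}<1/2$, the size of the component of a given node has bounded moments. Order these components, and let $u$ lie in component $J$. Write $s_{<J}$ for the labels on earlier components and $s_{-J}$ for all labels outside $J$.

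Put $\nu(X)=\mathbb E\big[\mathbb E[s_u\mid\mathcal F_{t_*},X]^2\mid\mathcal F_{t_*}\big]$. Further conditioning increases $\nu$, so
$$D_{uu}\le\big[\nu(Z,\xi,s_{<J})-\nu(Z,s_{<J})\big]+\big[\nu(Z,s_{-J})-\nu(s_{-J})\big]+\big[\nu(s_{-J})-\nu(\emptyset)\big].\tag{14}$$

By Pinsker's inequality, the first bracket is at most $\min(1,2I_J)$, where $I_J=I(s_J;\xi\mid Z,s_{<J})$ is computed under the law given $\mathcal F_{t_*}$. The chain rule gives $\sum_JI_J\le n^{0.9}$. By Cauchy–Schwarz and (9), these brackets contribute $O(n^{0.95})$ to (13).

All neighbors of $J$ are pinned. By (F2), the third bracket therefore tends to zero in probability. It is bounded, so by (9) these brackets contribute $o(n)$.

For the second bracket, condition also on $s_{-J}$. Let $(p,q)$ be the law of $s_u$, and let $P_\pm$ be the laws of $Z$ given $s_u=\pm1$. The gain from observing $Z$ is
$$4p^2q^2\sum_z\frac{(P_+(z)-P_-(z))^2}{pP_+(z)+qP_-(z)}\le\sum_z\Big(\sqrt{P_+(z)}-\sqrt{P_-(z)}\Big)^2,$$
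because $(\sqrt{P_+}+\sqrt{P_-})^2\le(pP_++qP_-)/(pq)$. Draw labelings $\sigma^\pm$ from the conditional laws given $s_u=\pm1$. By joint convexity, the right side is at most $\mathbb E\,\Delta_Z(H,\sigma^+,\sigma^-)$.

The two labelings differ only on $J$. Join them by at most $|J|$ flips, in node order. By the triangle inequality for Hellinger distance, $\Delta_Z(H,\sigma^+,\sigma^-)$ is at most $|J|$ times the sum of $\Delta_Z$ over these flips.

Give each such flip mass $W_u|J|/n$, sum over unpinned $u$, and take expectations. This defines $\mathfrak m_n$ without reference to $(Z,\xi)$. Its total mass is at most $n^{-1}\mathbb E\sum_uW_u|J(u)|^2=O(1)$, where $J(u)$ is the component of $u$. Equations (13) and (14) now give (3). ∎

### B.2 PROOF OF PROPOSITION 3.4

Let $M$ be the client's mean matrix and $m=\operatorname{sr}(M)$, so that $\lambda^2m>1$. Choose $y\ge0$ with $My=my$ and $\max_ay_a=1$. Writing $a(x)$ for the owner of $x$, the client outputs
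$$\hat s_u=\sum_{x\in S:\ \operatorname{dist}(u,x)=R}y_{a(x)}s_x.$$
On the broadcast tree, the means of $s_u\hat s_u$, indexed by the root type, form the vector $\mu_R=\alpha(\lambda m)^Ry$. The second moments satisfy the compound Poisson recursion $\chi_{r+1}=M\chi_r+\mu_{r+1}^2$, with $\chi_0=\alpha y^2$ and squares taken entrywise. Since $y^2\le y$,
$$\chi_R\le\alpha^2(\lambda m)^{2R}\Big[\alpha^{-1}(\lambda^2m)^{-R}+\sum_{j\ge0}(\lambda^2m)^{-j}\Big]y.$$
Choose $R$ with $(\lambda^2m)^R\ge1/\alpha$. The bracket is then at most a constant $C_1$ independent of $\alpha$. By (F1), $\langle\hat s,s\rangle/n$ and $\|\hat s\|^2/n$ converge in probability to their tree values. So the squared correlation converges to a value of at least $\sum_ap_ay_a/C_1>0$. ∎

## C ANALYSIS UNDER DIFFERENTIAL PRIVACY

### C.1 PROOF OF LEMMA 3.2

Let $G$ be the full graph with its observer sets. After private memory is integrated out, each party has a kernel for its next message given its input and the transcript. We define these kernels arbitrarily on histories of probability zero. The probability $P_G(\pi_t)$ of the messages is then a product with one factor per party. Each final prediction is a function of the client's input, the transcript and independent coins, which we have fixed.

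**Step 1: Likelihood ratios.** We use the following theorem of Lyu (2022); see also Vadhan & Zhang (2023). Suppose that two interactive strategies $f^0,f^1$ with finite communication are $(\epsilon,\delta)$-indistinguishable against every adversary. Then there are strategies $E^0,E^1,F^0,F^1$ such that, as mixtures,
$$f^j=\delta E^j+(1-\delta)\frac{e^\epsilon F^j+F^{1-j}}{e^\epsilon+1},\qquad j=0,1.$$

Let $e$ be a potential edge with observer set $O$. For each $i\in O$, apply the theorem to the strategies of client $i$ without and with an added copy of $e$. Let $\tilde f$ be $f^1$ with $E^1$ replaced by $E^0$. It is within $\delta$ of $f^1$ in total variation against every adversary, and $\tilde f\le e^\epsilon f^0$ on every transcript. Under zCDP, simply take $\tilde f=f^1$.

Let $L_t(e)$ be the product over $i\in O$ of $\tilde f/f^0$ evaluated at $\pi_t$, with the ratio set to $1$ where $f^0=0$. It has four properties.

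- It depends only on $(H_O,\pi_t)$, and it changes only when a member of $O$ speaks.
- It is a martingale under $P_G$ with $L_0=1$, because $P_GL_t$ is the transcript law when the observers use $\tilde f$.
- That law is within $2\delta$ of $P_{G+e}$ in total variation, as one sees by replacing one strategy at a time.
- It satisfies $\mathbb E_GL_T(e)^2\le B$.

For the last property, $L_T\le e^{2\epsilon}$ under $(\epsilon,\delta)$-privacy. Under zCDP, each factor has fourth moment at most $e^{12\rho}$, and Cauchy–Schwarz applies.

For a node $v$ and $O\in\mathcal O$, define $a_t^{v,O}\in\mathbb R^n$ by
$$a^{v,O}_t(u)=q_{uv}(O)\big(L_t(uv,O)-L_{t-1}(uv,O)\big).$$
Here $q_{uv}$ is evaluated at the owners of $u$ and $v$, and $q_{vv}=0$. Orthogonality of martingale increments gives, for every $G$,
$$\mathbb E_G\sum_{t=1}^T\|a_t^{v,O}\|^2\le nB.\tag{15}$$

**Step 2: Stopping.** For $t<T$, define the *score*
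$$X_t^O=\max_v\frac{\mathbb E_G[\langle a^{v,O}_{t+1},s\rangle^2\mid\pi_t]}{n\,\mathbb E_G[\|a^{v,O}_{t+1}\|^2\mid\pi_t]},$$
with $0/0=0$. The expectations are over the next message only, with $s$ fixed. Let $X_T^{\{i\}}$ be the squared correlation of $\hat s^i$ with $s$, and let $X_T^O=0$ for pairs $O$.

Every score lies in $[0,1]$ and is a function of $(s,H_O,\pi_t)$. A nonzero score equals $s^\top Qs/n$, where $Q$ is one of at most $n$ positive semidefinite matrices of trace one determined by $(H_O,\pi_t)$.

A score may be very sensitive to one edge, so we regularize it. For $x=(s,H_O)$, let $|x-x'|$ count label changes, edge insertions and edge deletions. With the transcript held fixed, put
$$\bar X^O_t(x)=\max_{x'}\big\{X_t^O(x')-n^{-0.8}|x-x'|\big\}.$$
Then $\bar X\ge X$, the function $\bar X$ is $n^{-0.8}$-Lipschitz, and a maximizer lies within distance $n^{0.8}$ of $x$.

At each time $t=0,\dots,T$, test the sets $O$ in a fixed order. Using independent coins, test $(t,O)$ *fires* with probability
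$$\min\big\{1,\exp\big(n^{0.7}(\bar X_t^O-\gamma)\big)\big\}.$$
Let $\tau$ be the time of the first firing, or $T$ if there is none. Let $Z_\gamma$ consist of $\pi_\tau$ and the identity of the first test to fire, if any. These tests are part of the analysis only.

**Step 3: Proof of (i).** If $\Gamma\ge\gamma$, some test fires. The probability that any test with $\bar X_t^O<\gamma-n^{-0.1}$ fires is at most $|\mathcal O|(T+1)e^{-n^{0.6}}=o(1)$.

Suppose that $O$ fires first, with $\bar X_\tau^O\ge\gamma-n^{-0.1}$. A maximizer $x'=(s',H')$ supplies a matrix $Q$ with $s'^\top Qs'\ge(\gamma-o(1))n$. Since $\|s-s'\|\le2n^{0.4}$, also $s^\top Qs\ge(\gamma-o(1))n$. As $Q$ has trace one, some vector $\phi$ in a fixed orthonormal eigenbasis of $Q$, suitably signed, satisfies
$$\langle\phi,s\rangle\ge\sqrt{(\gamma-o(1))n}.$$

On this event, let $\xi_{O,\gamma}$ record the edits from $H_O$ to $H'$, the choice of $Q$, and the index and sign of $\phi$. Otherwise let it be a null symbol. It takes $\exp(O(n^{0.8}\log n))$ values. Both the event and $\phi$ are determined by $(H_O,Z_\gamma,\xi_{O,\gamma})$. On the event, therefore,
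$$\big\|\mathbb E[s\mid H_O,Z_\gamma,\xi_{O,\gamma}]\big\|^2\ge(\gamma-o(1))n.$$
Taking expectations and summing over $O$ proves (i).

**Step 4: Freezing the tests.** For (ii), fix a view, its value, and a flip at node $v$. The set $S$ is part of $Z_\gamma$, and the event $v\in S$ contributes at most $2\alpha$ to $\Delta_{Z_\gamma}$. Its contribution to the integral is at most $2$. From now on, condition on a set $S$ that does not contain $v$.

Call the edges at $v$ that are outside the view *free*. None of them is public. Condition on all other edges, whose conditional law does not depend on $s_v$. By joint convexity it suffices to prove the bound under this conditioning.

The label $s_v$ now affects $Z_\gamma$ only through the free edges and the tests. *Freeze* the tests by evaluating every $\bar X_t^O$ with the free edges deleted and $s_v=+1$. The protocol itself still runs on the actual graph.

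If there are $k$ free edges, freezing changes each firing probability by a factor of at most $\exp(n^{-0.1}(k+1))$. Couple the two sets of tests using the same uniform coins. At the first test where either version fires, both fire with probability at least $\exp(-n^{-0.1}(k+1))$. Since $k$ is dominated by $\mathrm{Poisson}(2d)$, freezing changes the law of $Z_\gamma$ by $o(1)$ in total variation, and hence in Hellinger distance.

**Step 5: Interpolation.** For $h\in[-1,1]$, give the free edge $(uv,O)$ intensity
$$\frac dn\,q_{uv}(O)(1+\lambda hs_u).$$
Let $P^h$ be the resulting law of $Z_\gamma$ under the frozen tests, and let $\mathbb E^h$ be the corresponding expectation.

The derivative of a Poisson expectation in one intensity is the expected effect of adding one point. Adding a free edge leaves the frozen tests unchanged. Step 1 therefore gives
$$\partial_hP^h(z)=\mathbb E^h[U;Z_\gamma=z]+r_h(z),\qquad\sum_z|r_h(z)|\le4\lambda d\,\delta,\tag{16}$$
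where
$$U=\sum_OU_O,\qquad U_O=\frac{\lambda d}n\sum_{t=1}^\tau\langle a_t^{v,O},s\rangle.$$
The first sum is over the observer sets of free edges.

Put $\zeta(z)=\delta^{-1/2}\int_{-1}^1|r_h(z)|\,dh$, or $\zeta=0$ if $\delta=0$. Then $\sum_z\zeta(z)=O(\sqrt\delta)$. By (16) and Cauchy–Schwarz,
$$\Big|\sqrt{P^1(z)+\zeta(z)}-\sqrt{P^{-1}(z)+\zeta(z)}\Big|\le\frac12\int_{-1}^1\mathbb E^h[U^2;Z_\gamma=z]^{1/2}dh+\frac12\sqrt{\delta\,\zeta(z)}.$$
Removing $\zeta$ changes each square root by at most $\sqrt{\zeta(z)}$. Also $\mathbb E^hU^2=O(1)$ by (15). Taking $\ell_2$ norms over $z$ thus yields
$$\sum_z\Big(\sqrt{P^1(z)}-\sqrt{P^{-1}(z)}\Big)^2\le\frac12\int_{-1}^1\mathbb E^hU^2\,dh+o(1).\tag{17}$$

**Step 6: Summing over levels.** Fix the free edges, and suppose that there are at most $\log n$ of them. The other case has probability $o(1)$ and contributes $o(1)$ by (15).

If $t\le\tau$, no test fired at time $t-1$, so every frozen score was below $\gamma$. By the Lipschitz property, the actual score satisfies $X^O_{t-1}\le\gamma+o(1)\le2\gamma$ for large $n$. The event $\{t\le\tau\}$ is determined before message $t$. Martingale orthogonality and the definition of the score give
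$$\mathbb E_GU_O^2\le\frac{(\lambda d)^2}n\,\mathbb E_G\sum_{t=1}^TX^O_{t-1}\,1\{X^O_{t-1}\le2\gamma\}\,\|a_t^{v,O}\|^2.$$
Only the indicator on the right depends on $\gamma$. For every $X\ge0$,
$$\int_0^\infty X\,1\{X\le2\gamma\}\,\frac{d\gamma}{\gamma^2}\le2.$$
By (15), it follows that $\int_\alpha^1\mathbb E_GU_O^2\,\gamma^{-2}d\gamma\le2(\lambda d)^2B$.

Finally, use $U^2\le|\mathcal O|\sum_OU_O^2$ in (17), and add the contribution of $v\in S$. The error terms are uniform and $\alpha$ is fixed, so their integrals are $o(1)$. This proves (ii). ∎

### C.2 PROOF OF THEOREM 3.3

Every view $H_O$ with $O\in\mathcal O$ is subcritical. Let $\mathfrak m_n^O$ be its measure from Lemma 3.1. That lemma and Lemma 3.2(i) give, uniformly in $\gamma\in[\alpha,1]$,
$$\gamma\Pr(\Gamma\ge\gamma)\le\sum_O\int\Delta_{Z_\gamma}\,d\mathfrak m_n^O+o(1).$$
The measures have bounded mass and do not depend on $\gamma$, $\alpha$ or the protocol. Divide by $\gamma^2$, integrate, and apply Lemma 3.2(ii). Since $B\ge1$,
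$$\mathbb E\log^+\frac\Gamma\alpha=\int_\alpha^1\Pr(\Gamma\ge\gamma)\,\frac{d\gamma}\gamma\le CB+o(1).$$
Averaging over the prediction coins proves (4). Markov's inequality gives $\limsup_n\Pr(\Gamma\ge\sqrt\alpha)\le2CB/\log(1/\alpha)$, which yields the bound on $\mathbb E\,\Gamma$.

A protocol for a label rate $\alpha_n\to0$ can be run at any fixed rate $\alpha$, by having the server select a random subset of the known labels. Letting $\alpha\downarrow0$ proves the last assertion. ∎

### C.3 PROOF OF THEOREM 3.5

With shared edges, clients owning a total fraction $p$ of the nodes see exactly the edges that meet those nodes. Grouping types into owned and other nodes gives the mean matrix
$$d\begin{pmatrix}p&1-p\\p&0\end{pmatrix},$$
whose spectral radius is $d\,g(p)$. The function $g$ is concave and strictly increasing on $[0,1]$, with $g(0)=0$ and $g(1)=1$. All the possibility statements follow from Proposition 3.4.

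For (a), declare the cross-client edges public. This only enlarges the class of permitted protocols. Both clients already see these edges, so their views do not change. Now $\mathcal O$ contains only singletons, and Theorem 3.3 applies when $\lambda^2d\,g(p_1)<1$.

For (b), $\mathcal O$ contains only singletons by definition, so Theorem 3.3 applies directly.

For (c), the largest $\Lambda_O$ is $\lambda^2d\,g(p_1+p_2)$. Since $p_1+p_2<1$, we have $g(p_1+p_2)<1$. Concavity and $g(0)=0$ give $g(p_1+p_2)\le g(p_1)+g(p_2)\le2g(p_1)$. ∎
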